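# Over-counting and Miscalibration in Differentiable Hit

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable Hit (DH) was introduced by Yoo et al. to make user-side fairness trainable in dynamic recommender systems. It reads ranking metrics directly off the NeuralSort matrix and skips the Sinkhorn scaling of NeuralNDCG, so one item may be counted more than once. We ask how large this error can be and whether an optimizer can exploit it.

We first prove that no item is ever counted more than twice, for any list length, scores and temperature. We then show that this bounded error changes the optimal ranking. The DH version of NDCG@$K$ is calibrated for all relevance distributions if and only if $K\le2$. With noise-free labels and a large number $R$ of relevant items, it is calibrated for $K\le R$, but all of its near-maximizers misrank for $K\ge R+2$. For $K\ge(1+\delta)R$, they misplace a constant fraction of the relevant items. Lowering the temperature does not help. Finally, one clipping step restores calibration for every $K$ and changes each matrix entry by a factor of at most two.

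## 1 Introduction

Recommender systems are judged by top-$K$ metrics, and user-side fairness compares these metrics between user groups. To train on such quantities, a common approach replaces the sorting permutation by the NeuralSort matrix [1]. Its rows (ranks) sum to one, but its columns (items) need not. NeuralNDCG [2] repairs the columns by Sinkhorn scaling. Because dynamic recommenders are updated often, the FADE framework of Yoo et al. [3] removes this step. The resulting *Differentiable Hit* makes their updates about four times faster. They train with $K=1$ and propose DH as a building block for general metrics such as NDCG@$K$.

Little is known about the price of this removal. The relaxed metric converges to the true one as the temperature goes to zero, for fixed scores without ties [1, 4]. Column sums above one have been observed numerically [2]. One industrial loss guards against them by dividing by the cutoff $K$ [5]. To our knowledge, there is no bound on the column sums that is independent of the list, and no analysis of the rankings that maximize the relaxed metric.

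There are three difficulties. **(C1) Many scales.** The scores may cluster at many scales, and entrywise estimates bound a column sum only by $O(\log N)$ on $N$ items. **(C2) Adaptive scores.** The matrix depends only on the scores divided by the temperature. An optimizer can undo any cooling by shrinking the scores, so pointwise convergence does not control the maximizers. **(C3) Non-concavity.** It is not enough to find a wrong ranking with relaxed NDCG above one, because correct rankings can also exceed one. We must beat *all* correctly ordered score vectors.

Our contributions are as follows.

- **Problem.** We ask how many hits DH can credit to one item, and when maximizing a DH metric returns the right ranking.
- **Bounds.** Any pairwise non-adjacent rows of NeuralSort form a doubly substochastic matrix. Hence every column sums to at most $2$. The best constant exceeds $1.26$, and the smallest possible column sum is $\Theta(1/N)$ (Theorem 1).
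- **Calibration.** We find the exact cutoff at which calibration fails (Theorem 2). For noise-free labels with many relevant items, we locate it to within one (Theorem 3).
- **Algorithm.** Clipping the columns once gives a regret bound for every cutoff (Proposition 4).

## 2 Problem Definition

In this section, we fix the notation, recall DH, and state the problem.

**Notations.** Table 1 lists the main symbols. We always assume $K\le N$.

| Symbol | Description |
|---|---|
| $N$, $K$, $R$ | Numbers of candidate, recommended and relevant items |
| $\mathbf s\in\mathbb R^N$, $\tau>0$ | Scores and temperature |
| $\boldsymbol\eta\in\mathbb R_{\ge0}^N$ | Gains of the items |
| $w_k=1/\log_2(k+1)$ | Discount at rank $k$ |
| $P$, $c_j=\sum_{k=1}^NP[k,j]$ | NeuralSort matrix and its column sums |

*Table 1: Main symbols.*

**Differentiable Hit.** The NeuralSort matrix [1] has rows summing to one, with
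$$P[k,j]\propto\exp\Big(\big((N+1-2k)s_j-\textstyle\sum_i|s_j-s_i|\big)/\tau\Big).$$
Following [3], let $\mathrm{DH}(k)=\sum_jP[k,j]\eta_j$. If $\sigma$ lists the items by non-increasing score, the relaxed and true metrics are
$$U(\mathbf s)=\sum_{k\le K}w_k\,\mathrm{DH}(k),\qquad \mathrm{DCG}(\mathbf s)=\sum_{k\le K}w_k\,\eta_{\sigma(k)}.$$
Let $\mathrm{OPT}$ be the largest DCG of any ranking. For fixed labels, $U/\mathrm{OPT}$ is the DH version of NDCG@$K$.

Random labels $\mathbf y$ are also covered. Taking $\eta_j=\mathbb E[y_j/\mathrm{maxDCG}(\mathbf y)]$ turns $U$ and $\mathrm{DCG}$ into the expected relaxed and true NDCG. Up to scaling, every nonzero $\boldsymbol\eta$ arises from a single random positive item.

**Definition 1 (Calibration).** The surrogate $U$ is *calibrated at* $\boldsymbol\eta$ if there is $\epsilon>0$ such that $U(\mathbf s)>\sup U-\epsilon$ implies $\mathrm{DCG}(\mathbf s)=\mathrm{OPT}$ under every tie-breaking.

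Since $U$ is continuous, any failure of calibration also occurs at scores without ties.

**Problem 1 (The price of removing Sinkhorn scaling).**
**Input:** a list length $N$, a cutoff $K$, a temperature $\tau$ and gains $\boldsymbol\eta$.
**Output:** (1) the range of the column sums $c_j$ over all scores; (2) whether $U$ is calibrated at $\boldsymbol\eta$, and if not, how wrong its near-maximizers are.

## 3 Differentiable Hit without Sinkhorn Scaling

We bound the counting error in §3.1. We study its effect for general gains in §3.2 and for noise-free labels in §3.3. The repair is in §3.4. All results hold for every $\tau>0$, and all inequalities involving DCG hold under every tie-breaking.

### 3.1 Over-counting vs. Under-counting

**Theorem 1 (Column sums).**

(a) If $S\subseteq\{1,\dots,N\}$ contains no two consecutive integers, then $\sum_{k\in S}P[k,j]\le1$ for all $\mathbf s$ and $j$.

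(b) The constant $C^*=\sup_{N,\mathbf s,j}c_j$ satisfies $1.26<C^*\le2$.

(c) For $N\ge2$, we have $\frac1N\le\inf_{\mathbf s,j}c_j\le\frac{3\sqrt3}{2(N-1)}$.

The proof is in §A.2. The odd ranks together count an item at most once, and so do the even ranks. The reason is that the entrywise product of two rows peaks at the item ranked midway between them. This holds at all scales at once, which resolves (C1).

Part (c) shows that an item can be almost invisible to DH, and the proof achieves this with the *top-ranked* item. An optimizer can therefore give ranks to irrelevant items while DH credits those ranks to relevant ones.

### 3.2 The Cutoff Threshold

**Theorem 2 (General gains).**

(a) If $K\le2$, then for all $\boldsymbol\eta$ and $\mathbf s$,
$$\mathrm{OPT}-\mathrm{DCG}(\mathbf s)\le N\,\big(\mathrm{OPT}-U(\mathbf s)\big).\tag{1}$$

(b) For every $N\ge K\ge3$, there is $\boldsymbol\eta$ at which $U$ is not calibrated.

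The proof is in §A.3. Widely separated scores show that $\sup U\ge\mathrm{OPT}$, so (1) implies calibration. Thus the choice $K=1$, made in [3] for efficiency, is one of only two cutoffs that are always calibrated.

### 3.3 Noise-Free Labels

The counterexample behind Theorem 2 uses nearly equal gains. The next result shows a much stronger failure with binary labels.

**Theorem 3 (Noise-free labels).** Let $\boldsymbol\eta\in\{0,1\}^N$ have $R$ ones.

(a) If $K\le R$, then (1) holds.

(b) There is an absolute constant $R_0$ with the following property. If $R\ge R_0$ and $K\ge R+2$, then every $\mathbf s$ with $U(\mathbf s)$ sufficiently close to $\sup U$ scores some irrelevant item strictly above some relevant item.

(c) For every $\delta>0$, there are $\kappa>0$ and $R_1$ with the following property. If $R\ge R_1$, $K\ge(1+\delta)R$ and $U(\mathbf s)\ge\sup U-\kappa\,\mathrm{OPT}$, then at least $\kappa R$ of the top $R$ items are irrelevant, under every tie-breaking.

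The proof is in §A.4. For (C3), we show how to improve any nearly optimal, correctly ordered list: tie its top items at a suitable scale, and then move irrelevant items above them.

Regarding (C2), suppose that the scores are confined to $[-1,1]^N$. As $\tau\to0$, the constrained maximum tends to the unconstrained $\sup U$, which does not depend on $\tau$. So in cases (b) and (c), the exact maximizers misrank at all sufficiently small temperatures.

### 3.4 Clipped Differentiable Hit

Define
$$Q[k,j]=\frac{P[k,j]}{\max(1,c_j)},\qquad U_Q(\mathbf s)=\sum_{k\le K}w_k\sum_jQ[k,j]\eta_j.$$

**Proposition 4.** We have $P/2\le Q\le P$ entrywise. For all $K$, $\boldsymbol\eta$ and $\mathbf s$,
$$\mathrm{OPT}-\mathrm{DCG}(\mathbf s)\le2N\,\big(\mathrm{OPT}-U_Q(\mathbf s)\big),$$
and $\sup U_Q=\mathrm{OPT}$. The same holds for any nonnegative non-increasing discounts.

The proof is in §A.3. Constant discounts cover Precision@$K$, Recall@$K$ and F1@$K$. It matters that $c_j$ sums over all $N$ rows. If only the top $K$ rows were used, the missed item in RQ1 below would still receive a full hit.

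### 3.5 Complexity Analysis

Computing $Q$ takes $O(N^2)$ time and needs no iteration. This is the same order as forming the pairwise score differences in DH. Like $P$, the matrix $Q$ is continuous and almost everywhere differentiable in $\mathbf s$.

## 4 Examples

We do not compute the constants in Theorem 3. Two closed-form examples show that the counting error is already visible at $K=20$, the evaluation cutoff of [3].

**RQ1. Can a missed item earn more than one hit?** Take $N=21$. Tie five items, and tie the other sixteen at a score lower by $\frac\tau2\ln\frac43$. By (2) in §A.1, each of the sixteen receives from the top 20 rows a total of
$$\sum_{k=1}^{20}\frac1{16+5(4/3)^{5.5-k}}\approx1.07.$$
A tiny perturbation puts any chosen one of them at rank 21.

Suppose that each user has one relevant item. For one group it is ranked first by a wide margin, and for another it is this 21st item. The true Hit@20 disparity is $+1$, its largest possible value. The disparity computed from $\sum_{k\le20}\mathrm{DH}(k)$ is about $-0.07$.

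**RQ2. Can an irrelevant top item beat a confident perfect ranking?** Tie $R=10$ relevant items. Put one irrelevant item $\frac\tau2\ln3$ above them, and let all other scores tend to $-\infty$. By the proof of Theorem 1(c), the top column sums to at most $3\sqrt3/20<0.26$. Hence
$$U\ge\mathrm{OPT}+w_{11}-0.26>\mathrm{OPT}+0.018.$$

## 5 Related Work

**Metrics built on NeuralSort.** Grover et al. [1] proved that $P$ is row-stochastic, that row $k$ peaks at the $k$-th ranked item, and that $P$ converges as $\tau\to0$. Metrics without column scaling appear in DRM [6] and PiRank [4] as well as in FADE [3]. PiRank's NDCG surrogate with plain NeuralSort is $U/\mathrm{OPT}$, so our theorems apply to it. RQ2 shows that it can leave the range $[0,1]$ stated in [4].

The closest earlier observation is due to Pobrotyn and Białobrzeski [2], who illustrate over-counting numerically and add Sinkhorn scaling for this reason. ARF [5] divides truncated column sums by the cutoff to keep them at most one. Theorem 1 shows that dividing by $2$ suffices. LCRON [7] divides every column by its sum, which by Theorem 1(c) can enlarge a column by a factor of order $N$.

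**Calibration and normalization.** Consistency for DCG-type metrics has been studied mainly for convex surrogates [8, 9]. Doubly stochastic relaxations [10, 11] avoid over-counting by construction. Our clipping is borrowed from the first steps of the rounding procedure of Altschuler, Weed and Rigollet [12]. What is new here is the factor-two guarantee and the resulting regret bound.

Theorem 1 is similar in spirit to Stone's lemma [13], which bounds the total weight that a point receives from nearest-neighbor rules. Averaging over midpoints, as in its proof, is a classical device in convex geometry [14].

## 6 Conclusion

Without Sinkhorn scaling, an item is counted at most twice but may be counted only $\Theta(1/N)$ times. This is harmless for calibration when $K\le2$. For larger cutoffs it changes the optimal ranking, even with noise-free labels when $R$ is large and $K\ge R+2$. One clipping step restores calibration. We leave open the exact value of $C^*$ and the case $K=R+1$ of Theorem 3. Our results concern the objective itself, and we have not measured the effect on trained models.

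## A Theoretical Analyses

### A.1 Basic Properties

From now on, columns are indexed in sorted order, so $s_1\ge\dots\ge s_N$. Define the *gaps* $\theta_t=2(s_t-s_{t+1})/\tau\ge0$. Passing from $j=t$ to $j=t+1$ changes $\sum_i|s_j-s_i|$ by $(2t-N)(s_t-s_{t+1})$. Therefore
$$\ln\frac{P[k,t+1]}{P[k,t]}=\theta_t\,(k-t-\tfrac12).\tag{2}$$
This formula defines a probability vector $P[k,\cdot]$ for every integer $k$. Write $P[k,\le t]=\sum_{j\le t}P[k,j]$. We use three consequences of (2).

**(F1)** For $1\le k\le N$, row $k$ is non-decreasing up to column $k$ and non-increasing afterwards. Hence $P[k,k]\ge1/N$, $P[k,j]\le1/(|k-j|+1)$, and $P[k,\le t]\le t/k$ for $t\le k$.

**(F2)** For $i<j$, the ratio $P[k,j]/P[k,i]$ is non-decreasing in $k$. Hence $P[k,\le t]$ is non-increasing in $k$.

**(F3)** Put $a_t=e^{-\theta_t/2}$. For $1\le k\le N$,
$$P[k,j]\propto\prod_{\min(k,j)\le t<\max(k,j)}a_t^{|2t+1-2k|}.$$
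The normalizer is at least $1$, so $P$ extends smoothly to $\mathbf a\in[0,1]^{N-1}$. An *infinite gap* $a_t=0$ makes $P$ block diagonal, and the blocks are the NeuralSort matrices of the two sublists. By continuity, allowing infinite gaps changes no supremum.

We also use the identity and bound
$$\sum_{l\ge0}e^{\theta(d-\frac12-l)}=\frac{e^{\theta d}}{2\sinh(\theta/2)}\le\frac{e^{\theta d}}\theta\qquad(\theta>0).\tag{3}$$

### A.2 Proof of Theorem 1

**(a)** Fix $j$ and put $g_k=P[k,j]$. For $k,l\in S$, let $q=q(k,l)=\lfloor(k+l)/2\rfloor$. By (2), the function $t\mapsto\ln(P[k,t]P[l,t])$ has increments $\theta_t(k+l-2t-1)$. These are nonnegative for $t<q$ and nonpositive for $t\ge q$. Hence $P[k,q]P[l,q]\ge g_kg_l$, and the AM–GM inequality gives
$$g_kP[k,q]+g_lP[l,q]\ge2\sqrt{g_kg_lP[k,q]P[l,q]}\ge2g_kg_l.$$
Summing over $(k,l)\in S^2$ and using $q(k,l)=q(l,k)$,
$$\Big(\sum_{k\in S}g_k\Big)^2\le\sum_{k\in S}g_k\sum_{l\in S}P[k,q(k,l)].$$
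Since $S$ has no consecutive elements, the map $l\mapsto q(k,l)$ is injective on $S$. So the inner sum is at most $1$, and $\sum_{k\in S}g_k\le1$.

**(b)** Applying (a) to the odd rows and to the even rows gives $C^*\le2$.

For the lower bound, take tied blocks of sizes $n,3n,n$, separated by two gaps $\theta=3/(2n)$. For $j$ in the middle block,
$$P[k,j]=\frac1{3n(1+u_k+u_{5n+1-k})},\qquad u_k=\tfrac13e^{-\theta(k-n-1/2)}.$$
Use $\frac1{1+u+v}\ge1-\frac u{1+u}-\frac v{1+v}$ and let $n\to\infty$. With $u(x)=\frac13e^{-\frac32(x-1)}$,
$$C^*\ge\frac53-\frac23\int_0^\infty\frac{u(x)}{1+u(x)}\,dx=\frac53-\frac49\ln\Big(1+\frac{e^{3/2}}3\Big)>1.26.$$

**(c)** By (F1), $c_j\ge P[j,j]\ge1/N$. For the upper bound, take $\theta_1=\ln3$ and all other gaps zero. Then $P[k,1]\le3^{3/2-k}/(N-1)$, and $\sum_{k\ge1}3^{3/2-k}=3\sqrt3/2$. ∎

### A.3 Proofs of Theorem 2 & Proposition 4

The positive results follow from one lemma.

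**Lemma A.1.** Let $0<\lambda<1$. Let $B$ be a nonnegative $K\times N$ matrix whose row and column sums are at most $1$. Suppose that $B[k,k]\ge\lambda$ for $k\le K$, and that each column $j>K$ sums to at most $1-\lambda$. Then, for any nonnegative non-increasing discounts $\mathbf w$,
$$\lambda(\mathrm{OPT}-\mathrm{DCG})\le\mathrm{OPT}-\mathbf w^{\mathsf T}B\boldsymbol\eta.$$

*Proof.* Write $B=\lambda[I_K\ 0]+(1-\lambda)B'$. By the hypotheses, $B'$ is nonnegative with row and column sums at most $1$. So the first $k$ entries of $B'\boldsymbol\eta$ sum to at most the sum of the $k$ largest gains. Summation by parts gives $\mathbf w^{\mathsf T}B'\boldsymbol\eta\le\mathrm{OPT}$. Hence $\mathbf w^{\mathsf T}B\boldsymbol\eta\le\lambda\,\mathrm{DCG}+(1-\lambda)\mathrm{OPT}$. ∎

**Proof of Proposition 4.** Theorem 1 gives $P/2\le Q\le P$. The full matrix $Q$ has row and column sums at most $1$, and its diagonal entries are at least $1/(2N)$. Its first $K$ rows therefore satisfy Lemma A.1 with $\lambda=1/(2N)$. An optimal order with all gaps infinite gives $U_Q=\mathrm{OPT}$. ∎

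**Proof of Theorem 2(a).** The case $N=1$ is trivial. Otherwise we apply Lemma A.1 to the first $K$ rows of $P$, with $\lambda=1/N$. For $K=1$, its hypotheses follow from $P[1,1]\ge1/N$.

For $K=2$, put $a=a_1$. Before normalization, rows 1 and 2 begin with $(1,a)$ and $(a,1)$. So columns 1 and 2 each sum to at most $\frac1{1+a}+\frac a{1+a}=1$. For $j\ge3$, (F1) gives
$$P[1,j]+P[2,j]\le\frac a{1+2a}+\frac1{2+a}\le\frac23\le1-\frac1N.$$
The middle inequality is equivalent to $(1-a)^2\ge0$. ∎

**Proof of Theorem 2(b).** Let $\eta^\epsilon_j=1+\epsilon(K-j)$ for $j<K$, and $\eta_j^\epsilon=0$ otherwise. Suppose that $U$ is calibrated at $\boldsymbol\eta^\epsilon$ for every $\epsilon>0$.

*Step 1: a limiting optimizer.* By calibration, $\sup U$ equals the maximum over the cube in (F3), with the items in the order $1,\dots,N$. Choose a maximizer $\mathbf a^\epsilon$. If $N>K$, we may take $a_K^\epsilon=0$, since this only removes zero-gain columns from the first $K$ rows. Calibration also forces $a^\epsilon_t<1$ for $t<K$, because a tie could be broken wrongly.

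Let $\mathbf a^*$ be a limit point of $\mathbf a^\epsilon$ as $\epsilon\to0$. At $\epsilon=0$, the objective on the first $K$ items is $\sum_{k\le K}w_k-X$, where
$$X=\sum_{k\le K}w_kP[k,K].$$
So $\mathbf a^*$ minimizes $X$ over lists of length $K$.

*Step 2: the minimum is small.* Separate the last $n$ of these $K$ items from any earlier ones by an infinite gap. Tie the first $n-1$ of them and set $a_{K-1}=\beta$. Concavity of $\ln\ln x$ gives $w_{K-i}/w_K\le w_{n-i}/w_n$, so
$$\frac{\min X}{w_K}\le\frac1{1+(n-1)\beta}+\sum_{i=1}^{n-1}\frac{w_{n-i}}{w_n}\cdot\frac{\beta^{2i-1}}{n-1+\beta^{2i-1}}.$$
The right side is $0.816\ldots$ for $(n,\beta)=(3,0.3)$ and $0.383\ldots$ for $(n,\beta)=(7,0.6)$. Let $\pi=P[K,K]$ at $\mathbf a^*$. Since $X\ge w_K\pi$, we have $\pi<0.82$ always, and $\pi<0.4$ if $K\ge7$.

*Step 3: stationarity.* If $a_{K-1}=0$ or $a_{K-2}=0$, then item $K$ lies in a block of size at most two. Such a block is doubly stochastic, so $X\ge w_K$. Hence $a^*_{K-1}$ and $a^*_{K-2}$ are positive.

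Along the convergent subsequence, these two coordinates of $\mathbf a^\epsilon$ eventually lie in $(0,1)$. The corresponding partial derivatives of $U$ therefore vanish. Passing to the limit and using (2), at $\mathbf a^*$ we have
$$G_t:=\frac{\partial X}{\partial\theta_t}=\sum_{k\le K}w_kP[k,K]\,P[k,\le t]\,(k-t-\tfrac12)=0\qquad(t=K-2,\ K-1).$$

Put
$$b=a^*_{K-1},\qquad x=\frac{P[K-1,\le K-2]}{P[K-1,K-1]}>0,\qquad y=\frac{P[K,\le K-2]}{P[K,K-1]}.$$
Then $1/\pi=1+b+by$. In $G_{K-1}-G_{K-2}$, each row $k\le K-2$ contributes a nonpositive term. Keeping only the last two rows gives
$$0\le\tfrac12w_Kb\pi^2(1-2y)-\tfrac12w_{K-1}\frac{b(1+2x)}{(1+b+x)^2}.$$
Thus $y<1/2$. Since $w_{K-1}\ge w_K$ and $\pi(1+b)\le1$, we also get
$$1+2x\le(1-2y)(1+\pi x)^2.\tag{4}$$

*Step 4: contradiction.* From $y<1/2$ and $b\le1$ we get $\pi>0.4$. This rules out $K\ge7$.

Let $K\le6$. By (F3), $x$ and $y$ are sums of $K-2$ monomials. Each exponent in $y$ is at most three times the corresponding exponent in $x$. The power mean inequality gives $y\ge x^3/(K-2)^2\ge x^3/16$. So (4) yields $1+2x\le(1-x^3/8)(1+0.82x)^2$. After division by $x$, this reads
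$$(x+0.82x^2)^2\le5.3792x-2.88.$$
The left side is convex on $x\ge0$, and its tangent at $x=3/4$ shows that it is at least $5.4x-2.6$. This is a contradiction. ∎

### A.4 Proof of Theorem 3

For any sorted list, define
$$h(k)=P[k,\le R],\qquad M(j)=\sum_{k=1}^jh(k).$$
If the relevant items come first, then $h(k)=\mathrm{DH}(k)$. By (F2), $h$ is non-increasing and $M$ is concave.

Let $T=\sup_{\mathbf s}\sum_{k\le K}\mathrm{DH}(k)$, where $\mathbf s$ ranges over all score vectors, correctly ordered or not. Then $M(K)\le T\le C^*R$. We need three lemmas.

**Lemma A.2.** Suppose that $B$ tied items are followed by $d\ge1$ further items, and then by an infinite gap or the end of the list. The gaps after the tied block can be chosen so that these $d$ columns have total sum at most $ed^2/B$. For large $d$, the bound $2.5d^2/B$ can be achieved. The same holds for $d$ items preceding the block.

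*Proof.* Every entry in the tied block is at most $1/B$. Tie the $d$ items and separate them from the block by a gap $1/d$. By (2) and (3), each of their columns sums to at most $ed/B$.

Now add a second gap $1/d$ before the last $\lfloor d/2\rfloor$ items. By (3) with $\theta=2/d$, each of these columns sums to at most $e^{3/2}d/(2B)$. The total is at most $(e/2+e^{3/2}/4+o(1))d^2/B$, and $e/2+e^{3/2}/4<2.48$.

Formula (2) is symmetric under reversing the list, which gives the last claim. ∎

**Lemma A.3.** For any list and any integers $j,d\ge1$ with $\max(j,R)+d\le K$,
$$T\ge M(K)-M(j)+\Big(j+d-\frac{ed^2}j\Big)h(j)-\frac{dR}{K-d}.$$

*Proof.* First set $\theta_1=\dots=\theta_{j-1}=0$, and call the new quantities $P'$ and $h'$. In a row $k\ge j$, this raises columns $1,\dots,j-1$ to the level of column $j$, by (F1). The ratios among the columns from $j$ onwards are unchanged. If $j\le R$, it follows that $h'(k)\ge h(k)$. If $j>R$, then
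$$h'(k)=\tfrac RjP'[k,\le j]\ge\tfrac RjP[k,\le j]\ge h(k).$$
By (F2), we conclude that $h'(k)\ge h(\max(k,j))$ for every integer $k$.

Let the first $R$ items be the relevant ones. Remove the last $d$ items, which can only increase $h'$. Put them at the top, tied, with a gap $1/d$ below them. Row $k+d$ of the new matrix, restricted to the items that did not move, is proportional to $P'[k,\cdot]$ on those items. The moved items take a share of at most $(d/j)e^{-(k-1/2)/d}$ of this row. So its relevant share is at least
$$h(\max(k,j))-h(j)\,\tfrac dj\,e^{-(k-1/2)/d}.$$
Summing over $1-d\le k\le K-d$ and using (3),
$$T\ge(j+d)h(j)+M(K-d)-M(j)-\tfrac{ed^2}jh(j).$$
Finally, (F1) gives $M(K)-M(K-d)\le dR/(K-d)$. ∎

**Lemma A.4.** Fix $\delta>0$. There is no sequence of lists with $R\to\infty$, $N\ge K\ge(1+\delta)R$ and $E:=T-M(K)=o(R)$.

*Proof.* Suppose that there is one. Lemma A.2, with $B=R$ and $d=\lfloor\min(\delta,\frac1{2e})R\rfloor$, gives $T\ge R+d-ed^2/R\ge R+d/2$. So there is a constant $\gamma>0$ such that $M(K)\ge(1+\gamma)R$ for large $R$.

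*Step 1: $M$ grows sublinearly.* Fix $0<\alpha\le\min(\frac\delta{1+\delta},\frac1e)$ so small that $(1-e\alpha)(1-\alpha)(1+\gamma)>1$. For $1/\alpha\le j\le K/2$, put $d=\lfloor\alpha j\rfloor$ and $a=d/j\in[\alpha/2,\alpha]$. Lemma A.3 applies, because $j+d\le K$ and $d\le\alpha K\le K-R$.

By concavity, $M(j)\ge(j/K)(1+\gamma)R$. Also $K-d\ge(1-a)K$. So Lemma A.3 gives
$$(1+a-ea^2)\,jh(j)\le\Big(1+\frac a{(1-a)(1+\gamma)}\Big)M(j)+E.$$
By the choice of $\alpha$, there is a constant $\rho\in(0,1)$ such that $jh(j)\le\rho M(j)+E$.

Thus $Y(j)=M(j)+E/\rho$ satisfies $Y(j+1)\le(1+\rho/j)Y(j)$. Iterate this inequality, and use $M(j')\le2M(\lceil j'/2\rceil)$ to pass beyond $K/2$. We obtain
$$M(j')\le2e\,(j'/j)^\rho\,\big(M(j)+E/\rho\big)\qquad(1/\alpha\le j\le j'\le K).\tag{5}$$

Taking $j=\lceil\epsilon R\rceil$ and $j'=R$ gives $\limsup M(R)/R\le2e\,\epsilon^{1-\rho}$ for every $\epsilon\in(0,1)$. Hence $M(R)=o(R)$.

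*Step 2: bounding $h(R)$.* Let $L$ be the first index with $M(L)\ge R/2$. Concavity and $M(R)=o(R)$ give $L/R\to\infty$. Moreover, $\sum_{k=L}^Kh(k)\ge R/2$.

Put $n=\lfloor L/2\rfloor$ and $\Theta=\theta_R+\dots+\theta_{n-1}$. For $L\le k\le K$, (F1) and (2) give
$$h(k)\le R\,P[k,R]\le R\,e^{-\Theta(k-n)}P[k,n]\le\tfrac Rn\,e^{-\Theta(k-n)}.$$
Summing over $k$ yields $n\Theta\le2$. By (2), $P[R,q]\ge e^{-2}P[R,R]$ for $R\le q\le n$. Therefore
$$h(R)\le R\,P[R,R]\le\frac{e^2R}{n-R+1}=O(R/L).$$

*Step 3: contradiction.* For fixed $\epsilon\in(0,1)$,
$$M(\lceil\epsilon L\rceil)\le M(R)+\lceil\epsilon L\rceil h(R)=O(\epsilon R)+o(R).$$
By (5), $R/2\le M(L)\le O(\epsilon^{1-\rho}R)+o(R)$, where the implied constant does not depend on $\epsilon$. This is false for small $\epsilon$. ∎

We now prove the three parts, in the order (a), (c), (b).

**Proof of Theorem 3(a).** Here $\mathrm{OPT}=\sum_{k\le K}w_k$. By (F1),
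$$\mathrm{OPT}-U=\sum_{k\le K}w_k\sum_jP[k,j](1-\eta_j)\ge\frac1N\sum_{k\le K}w_k(1-\eta_k)=\frac{\mathrm{OPT}-\mathrm{DCG}}N.$$
∎

**Proof of Theorem 3(c).** Note that $\mathrm{OPT}=\sum_{k\le R}w_k=(1+o(1))Rw_R$. If (c) fails, there is a sequence of lists with $R\to\infty$ and $U(\mathbf s)\ge\sup U-o(Rw_R)$, in which only $o(R)$ relevant items lie outside the first $R$ positions. By Theorem 1, the columns of these items have total sum $o(R)$. Since $0\le\mathrm{DH}(k)\le1$,
$$U(\mathbf s)\le w_R\sum_{k\le K}\mathrm{DH}(k)+\sum_{k\le R}(w_k-w_R)\le w_R\big(M(K)+o(R)\big).$$

We claim that $\sup U\ge w_R(T-o(R))$. By passing to a subsequence, it suffices to treat two cases.

- If $K/R$ is bounded, then $\sup U\ge w_KT$ and $w_K/w_R\to1$.
- If $K/R\to\infty$, fix $\epsilon>0$ and a list of some length $n$ that has a column sum above $C^*-\epsilon$. Place $R$ copies of it at the top, each followed by an infinite gap. In each copy, let that column be the only relevant item. This gives $\sup U\ge w_{nR}(C^*-\epsilon)R$. The claim follows because $w_{nR}/w_R\to1$ and $T\le C^*R$.

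Thus $T-M(K)=o(R)$, contradicting Lemma A.4. ∎

**Proof of Theorem 3(b).** We must show that the supremum of $U$ over lists with the relevant items first is strictly below $\sup U$. Suppose that this fails along a sequence with $R\to\infty$, and put $m=K-R\ge2$. By (c), $m=o(R)$. We may assume that $m$ is constant or tends to infinity. We compare lists through $D=\sum_{k\le K}w_k-U$.

*Step 1: correctly ordered lists.* For such a list, $D\ge w_K\Delta$, where $\Delta=\sum_{k\le K}(1-h(k))$. We show that, uniformly over these lists,
$$\Delta\ge(1-o(1))\,\frac{em^2+m}{2R}.\tag{6}$$
We may assume $\Delta\le2m^2/R$, since otherwise (6) holds. Put
$$\epsilon=\sqrt{m/R},\qquad m'=m-\lfloor\epsilon m\rfloor,\qquad k^*=R+m',\qquad n=R-\lfloor m/\sqrt\epsilon\rfloor.$$
Here $n\ge1$ for large $R$. Since $h$ is non-increasing, $1-h(k^*)\le\Delta/(\lfloor\epsilon m\rfloor+1)\le2\epsilon$.

By (F1), columns $n+1,\dots,R$ take a share of at most $2\epsilon(R-n)/m'=o(1)$ of row $k^*$. Hence $P[k^*,\le n]=1-o(1)$. By (F2) and (F1),
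$$P[k,n]\ge(1-o(1))/R\qquad(n\le k\le k^*).$$

Fix $1\le i\le m'$, and let $q=k^*-i+1$, which is an irrelevant column. Put $\Theta=\theta_n+\dots+\theta_{q-1}$ and $\Lambda=k^*-n+1$. By (2), $P[k,q]\ge P[k,n]\,e^{\Theta(k-q+1/2)}$. Therefore
$$\sum_{k=n}^{k^*}P[k,q]\ge\frac{1-o(1)}R\,Z,\qquad Z=\sum_{l=0}^{\Lambda-1}e^{\Theta(i-\frac12-l)}.$$

Let $z=\sqrt{\Lambda/m}$, which tends to infinity. If $\Theta\Lambda\ge z$, use $\frac1{1-e^{-\Theta}}\ge\frac1\Theta+\frac12$ and $e^x\ge ex$ to get
$$Z\ge(1-e^{-z})\big(e(i-\tfrac12)+\tfrac12\big).$$
If $\Theta\Lambda<z$, then $Z\ge\sum_{l<\Lambda}e^{-zl/\Lambda}\ge(1-e^{-z})zm$. This gives the same bound once $z\ge e$. Summing over $i$ and using $m'/m\to1$ proves (6).

*Step 2: a better, wrongly ordered list.* Put $r=\lfloor R/\ln R\rfloor$ relevant items first, followed by an infinite gap. Next place $\lfloor m/2\rfloor$ irrelevant items, then the other $R-r$ relevant items tied together, and then $\lceil m/2\rceil$ irrelevant items. Any remaining items follow another infinite gap.

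The first $r$ rows put no weight on irrelevant items, and $w_r/w_K\to1$. Applying Lemma A.2 on both sides of the tied block gives
$$D\le(1+o(1))\,w_K\,\frac{e\lceil m^2/2\rceil}R.$$
If $m\to\infty$, the second bound of that lemma replaces $e\lceil m^2/2\rceil$ by $1.25m^2$.

*Step 3: comparison.* For constant $m\ge2$, we have $e\lceil m^2/2\rceil<(em^2+m)/2$. For even $m$ this is immediate, and for odd $m$ it follows from $m\ge3>e$. For $m\to\infty$, we have $1.25<e/2$.

In both cases, the value of $D$ in Step 2 is smaller, by a fixed factor, than its infimum over correctly ordered lists. This contradicts the choice of the sequence. ∎
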